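# Flow Matching from Non-Gaussian Sources: A Nearly Tight Lower Bound for All Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

For a source distribution on $\mathbb R^d$ with an $L$-Lipschitz score and total variance $V$, Zhou, Zheng, Chen and Li showed that the Euler sampler for flow matching reaches total variation error $\varepsilon$ after $\widetilde O(LdV/\varepsilon)$ velocity evaluations. For the standard Gaussian source, where $LV=d$, adaptive samplers are now known to need only $\widetilde O(\sqrt d)$ evaluations. We prove that general sources admit no such acceleration. For every $\gamma>0$ and all large $\kappa$, we construct a source with $LV\le\kappa$, in dimension polylogarithmic in $\kappa$, for which every adaptive randomized sampler needs
$$\kappa^{1-\gamma}$$
evaluations on some target. This holds even if the sampler knows the source, the velocity is accurate to any prescribed inverse power of $\kappa$, and an error of $0.99$ is tolerated. A slightly randomized Euler sampler succeeds in the same model with $\widetilde O(\kappa)$ evaluations, so the exponent of $LV$ is optimal among all algorithms. In fixed dimension $d$, we obtain the bound $\kappa^{1-15/d}$ for samplers that do not query beyond their stopping time.

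## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) generates data by drawing a point from a source distribution $P_{\mathsf{base}}$ and moving it along the differential equation
$$\frac{\mathrm d}{\mathrm dt}x_t=v_t(x_t),\qquad 0\le t<1 .$$
The velocity field is designed so that the law of $x_t$ approaches a target $P_{\mathsf{data}}$. Evaluating the field means calling a neural network, so the cost of a sampler is measured by its number of evaluations.

Zhou et al. (2026) bounded this cost for a large class of sources. If the source has an $L$-Lipschitz score and total variance $V$, then Euler's method attains total variation (TV) error $\varepsilon$ with
$$\widetilde O\big(LdV/\varepsilon\big)\tag{1}$$
evaluations. The source enters through the scale-invariant product $LV$, which we call its *condition number*. This number is at least $d$, and it can be arbitrarily large in any fixed dimension.

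### 1.1 Acceleration beyond Euler's method

There are good reasons to expect that a better sampler would reduce the dependence on $LV$. For the standard Gaussian source, Chen et al. (2026) and Wang and Zhang (2026) gave adaptive samplers that use $\widetilde O(\sqrt d)=\widetilde O(\sqrt{LV})$ evaluations. A scaling heuristic suggests the same square root in general: particles move at speed about $\sqrt V$ through a density whose features have width about $1/\sqrt L$.

A sampler also need not follow the flow. It may probe the velocity wherever it likes and exploit its knowledge of the source. The known lower bounds for unrestricted samplers concern Gaussian noise and are at most of order $d$, up to logarithms. They therefore leave room even for a cost polynomial in $d$ and $\log(LV)$. We ask:

> *Is the linear dependence on $LV$ in (1) a weakness of Euler's method, or must every sampler pay it?*

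### 1.2 This paper

**Main contributions.** We show that every sampler must pay it, up to an arbitrarily small loss in the exponent. Our model gives the sampler a velocity oracle of any prescribed inverse-polynomial accuracy.

- In polylogarithmic dimension, some sources require $(LV)^{1-\gamma}$ queries to reach TV error below $0.99$ (Theorem 1). Euler's method with a small added noise needs only $\widetilde O(LV)$ queries in this model (Proposition 1).
- In fixed dimension $d$, some sources require $(LV)^{1-15/d}$ queries at constant accuracy, if the sampler does not query beyond its stopping time (Theorem 2).
- The $\widetilde O(\sqrt d)$ guarantee for Gaussians is fragile. Changing the source in polylogarithmically many coordinates, while keeping $LV=(1+o(1))d$, can raise the cost to $d^{1-\gamma}$ (Corollary 1).

The proof builds a source whose velocity field is informative only on a hidden space-time set of relative size about $1/(LV)$.

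**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 reviews related work. Section 5 explains the construction informally, and Section 6 proves the lower bounds. Section 7 lists open questions. The appendix proves four auxiliary lemmas and Proposition 1.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|u|_{\mathbb T}$ for the distance from $u$ to $2\pi\mathbb Z$. The Fourier transform is $\widehat f(\sigma)=\int f(w)e^{\mathrm i\sigma w}\,\mathrm dw$. The notation $\widetilde O$ suppresses logarithmic factors.

## 2 Preliminaries

**Flow matching setup.** Let $X_\star\sim P_{\mathsf{data}}$ and $Z\sim P_{\mathsf{base}}$ be independent. Let $P_t$ be the law of $X_t=tX_\star+(1-t)Z$. The population velocity is
$$v_t(x)=\mathbb E[X_\star-Z\mid X_t=x].$$

**Noise prediction.** It is convenient to use the noise level $\sigma=(1-t)/t$ and to set
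$$Y_\sigma=X_t/t=X_\star+\sigma Z,\qquad \mathsf z_\sigma(y)=\mathbb E[Z\mid Y_\sigma=y].$$
Since $X_\star-Z=(X_t-Z)/t$, we have
$$v_t(x)=\frac{x-\mathsf z_\sigma(x/t)}{t}.\tag{2}$$
Thus evaluating the velocity is equivalent to evaluating the noise predictor $\mathsf z_\sigma$. Multiplying the target by $c>0$ replaces $\mathsf z_\sigma(y)$ by $\mathsf z_{\sigma/c}(y/c)$.

**Samplers.** An *oracle* is a Borel function $(t,x)\mapsto\widetilde v_t(x)$ on $(0,1)\times\mathbb R^d$, fixed before sampling begins. A *$Q$-query sampler* is a randomized procedure that evaluates the oracle at no more than $Q$ adaptively chosen points and then returns a point of $\mathbb R^d$. It knows the source and may perform unlimited computation. Its goal is to make its output law $P_{\mathsf{out}}$ close to $P_{t_\star}$, for a given stopping time $t_\star$.

This model includes Runge–Kutta and multistep solvers, adaptive step sizes, stochastic correctors, and rejection sampling.

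## 3 Main results

### 3.1 Assumptions

The assumptions involve a size parameter $\kappa\ge2$ and a fixed exponent $\alpha\ge1$. The first is the source condition of Zhou et al. (2026), together with a bound on the condition number.

**Assumption 1.** The source has a strictly positive $C^1$ density $p$, and $\nabla\log p$ is $L$-Lipschitz. Its total variance $V=\mathbb E\|Z-\mathbb EZ\|^2$ satisfies $V\ge1$ and $LV\le\kappa$.

The requirement $V\ge1$ only fixes the unit of length.

**Assumption 2.** The target is supported in the ball of radius $\kappa^{20\alpha}$ about the origin.

This implies the polynomial second-moment condition of Zhou et al. whenever the number of steps is at least a fixed power of $\kappa$.

**Assumption 3.** For every $t\in(0,1)$,
$$t^2\,\mathbb E\|\widetilde v_t(X_t)-v_t(X_t)\|^2\le\kappa^{-2\alpha}.$$

By (2), the left side is the mean squared error of the noise prediction. For a Gaussian source, it is the normalized score error used by Chen et al. (2026). We call a pair $(P_{\mathsf{data}},\widetilde v)$ *admissible* if it satisfies Assumptions 2 and 3.

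### 3.2 Lower bounds and implications

**Theorem 1 (Arbitrary samplers).** *Fix $\gamma\in(0,1)$ and $\alpha\ge1$. For all sufficiently large $\kappa$, there is a source in dimension $d=\lceil\log^4\kappa\rceil$ that satisfies Assumption 1 and has the following property. For every $t_\star\in[1/2,1]$ and every sampler making at most $\kappa^{1-\gamma}$ queries, some admissible pair gives*
$$\mathsf{TV}(P_{\mathsf{out}},P_{t_\star})\ge0.99 .$$
*The source also satisfies $L(\mathbb E\|Z\|)^2\le\kappa^\gamma$.*

The dimension can be held fixed if, as with the usual ODE solvers, no query is made after the stopping time.

**Theorem 2 (Fixed dimension).** *Fix $d\ge16$ and $\alpha\ge1$. There is $\varepsilon_d>0$ such that, for all sufficiently large $\kappa$, some source on $\mathbb R^d$ satisfies Assumption 1 and has the following property. For every $t_\star\in[1/2,1)$ and every sampler making at most $\kappa^{1-15/d}$ queries, all at times $t\le t_\star$, some admissible pair gives*
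$$\mathsf{TV}(P_{\mathsf{out}},P_{t_\star})\ge\varepsilon_d .$$

The guarantee (1) was proved for the exact velocity. A short perturbation argument, given in Appendix A.5, transfers it to our model.

**Proposition 1 (Matching upper bound).** *Fix $\alpha\ge5$. Let $\kappa$ be sufficiently large, and let $N$ be an integer in $[\kappa,\kappa^{5/4}]$. For every source satisfying Assumption 1, there are a time $t_\star\in[1-N^{-2},1)$ and an $N$-query sampler, querying only before $t_\star$, such that every admissible pair gives*
$$\mathsf{TV}(P_{\mathsf{out}},P_{t_\star})\le C_\alpha\,\frac{\kappa(d+\log N)\log^2N}{N}.$$

In the setting of Theorem 1 with $\alpha\ge5$, the worst-case number of queries at constant accuracy is therefore $\kappa^{1+o(1)}$. Several consequences follow.

- *How far (1) can be improved.* No sampler in this model has a guarantee of the form $\widetilde O(d^{\,c}(LV)^{1-\gamma})$ at constant accuracy, however large $c$ is. For samplers that do not query beyond their stopping time, Theorem 2 excludes $\widetilde O(f(d,\varepsilon)(LV)^{1-\gamma})$ for every function $f$.

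- *The variance cannot be replaced by a first moment.* Since $\gamma$ is arbitrary, the last sentence of Theorem 1 excludes every query bound polynomial in $d$, in $L(\mathbb E\|Z\|)^2$, and in the logarithm of the target's radius.

- *The weight $t^2$ in Assumption 3 is inessential.* Shrink the targets by the factor $\kappa^{-21\alpha}$, and answer $-x/(1-t)$ whenever $t\le1/2$. The unweighted $L^2$ velocity error is then at most $2\kappa^{-\alpha}$ at all times. The conclusion of Theorem 1 persists whenever $(1-t_\star)/t_\star\le\kappa^{-21\alpha}$.

The lower bound also holds when $LV$ is asymptotically as small as possible.

**Corollary 1 (Almost Gaussian sources).** *Fix $\gamma\in(0,1)$ and $\alpha\ge1$. For all large $d$, there is a source on $\mathbb R^d$ with $LV\le d+d^{1-\gamma/2}$ for which TV error below $0.99$ requires more than $d^{1-\gamma}$ queries. Here the targets have radius at most $d^{20\alpha}$, and the oracle has noise-prediction error at most $d^{-\alpha}$ in $L^2$. The source is the product of an isotropic Gaussian and a law on at most $\lceil\log^4d\rceil$ coordinates.*

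*Proof.* Apply Theorem 1 with $\kappa=d^{1-\gamma/2}$, and with $\gamma/2$ and $\alpha/(1-\gamma/2)$ in place of $\gamma$ and $\alpha$. Pad the source with independent $\mathcal N(0,1/L)$ coordinates and the target with zeros. This preserves $L$ and adds at most $d$ to $LV$. The velocity in the new coordinates is the known function $-x/(1-t)$. Hence a sampler for the padded problem gives one for the original problem with the same number of queries. Finally, $\kappa^{1-\gamma/2}\ge d^{1-\gamma}$. ∎

For the standard Gaussian source, $\widetilde O(\sqrt d)$ queries suffice for such targets and oracles whenever $1-t_\star$ is at least inverse polynomial in $d$ (Chen et al., 2026, Theorem 1.1, after rescaling).

## 4 Related work

For Gaussian noise, bounds nearly linear in $d$ were proved for stochastic samplers by Benton et al. (2024) and for the probability flow ODE by Li et al. (2024). For other sources, Guan et al. (2026) gave TV bounds under regularity assumptions on the velocity, and Zhou et al. (2026) proved (1). Lower bounds for particular solvers, such as those of Jiao et al. (2026), do not constrain other algorithms.

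The closest earlier result is the $\widetilde\Omega(\sqrt d)$ query lower bound of Xun and Price (2026) for Gaussian noise. Chen et al. (2026) and Wang and Zhang (2026) matched it. They also showed that nearly $d$ queries can be necessary when the oracle error is comparable to the output tolerance. That second obstruction disappears at high oracle accuracy, whereas ours holds at every polynomial accuracy.

These works use random codebooks, and their bounds come from high dimension. Ours can be superpolynomially larger than the dimension, and arises from a different mechanism. We do borrow two devices from Xun and Price: coupling the sampler's run to a run on an uninformative oracle, and withholding answers at points that are atypical for the noisy data.

Two other ingredients have precedents. Noise with a compactly supported characteristic function erases periodic structure, a fact familiar from dithered quantization (Schuchman, 1964). Concentrating a flux on a small, rapidly moving set is reminiscent of convex integration for the transport equation (Modena and Sattig, 2020). We use no results from that theory.

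## 5 Technical novelty

This section is informal. It explains why a simple construction stops at $\sqrt{LV}$ and how we get past it.

**Making the velocity uninformative.** On the circle, take a target with density proportional to $1+\cos(x-\phi)$. Let the noise be symmetric, with characteristic function $S$. At noise level $\sigma$, the density is proportional to $1+S(\sigma)\cos(y-\phi)$, and the noise predictor is proportional to $S'(\sigma)$. Wherever $S$ is constant, the predictor says nothing about $\phi$.

If $S$ falls from $a$ to $0$ in a hidden window of length $1/R$, the sampler must search for that window. But $|S''|\le V$ forces $V\gtrsim aR^2$. This approach cannot go beyond order $\sqrt V$.

**A clock that is almost always stopped.** We add $J$ coordinates $y'$ and let the amplitude of the cosine change at different times in different places. The amplitude has the form $a\,h(\sigma-\xi)$, where $\xi$ is a small function of $y'$ and $\sigma$. As in a chain of intermittent gears, the clock $\sigma-\xi$ advances only when $J$ rotating angles all lie in arcs of length about $1/m$. The predictor is then supported on a fraction of about $m^{-J}$ of space, where it has size about $m^J$. This is compatible with a variance of about $m^J$.

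**Paying for the clock with a rare event.** The clock has to be produced by a source that is independent of the target. Its $j$-th angle rotates at speed about $m^j$. We arrange that the clock ignores all later angles as soon as one angle is outside its arc. A particle that moves along with the first $j$ angles, and stays outside the $j$-th arc, therefore never has to follow the faster ones. Only a fraction of about $m^{-j}$ of the particles needs to go further. Up to powers of $m$ that do not grow with $J$, the variance is
$$\sum_{j\le J}m^{-j}m^{2j}\approx m^J .$$

**Hiding the clock.** These streams of particles must not reveal the position of the clock. We balance each stream by a lighter, faster stream in the opposite direction, and we blur both with band-limited noise. The added coordinates are then exactly uniform on the torus, and their conditional mean velocity is exactly zero.

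## 6 Analysis

One construction proves both theorems, with the following parameters.

| | $J$ | $n$ | $\sigma_0$ | $\ell$ |
|---|---|---|---|---|
| Theorem 1 | $\lceil15/\gamma\rceil$ | $\lceil\log^4\kappa\rceil-J$ | $0$ | $\log\kappa$ |
| Theorem 2 | $d-1$ | $1$ | $1$ | $1$ |

In both cases $d=J+n$. Set
$$m=\kappa^{1/(J+14)},\qquad T=m^{-2},\qquad \omega=(\omega_1,\dots,\omega_J),\quad\omega_j=m^{j+2},$$
$$q=\lceil4(\alpha+1)(J+14)\rceil+1,\qquad \tau=m^{1-q}.$$
In both theorems the number of queries satisfies
$$Q\le\kappa^{1-15/(J+14)}=m^{J-1}.\tag{3}$$

Constants $C,c>0$ may depend on $J$ and $q$, but not on $\kappa$, which is always taken sufficiently large. Note that $n$, $d$ and $\ell$ are $m^{o(1)}$. For Theorem 2 we may assume $t_\star=1/2$, since the other cases follow on multiplying the target by $(1-t_\star)/t_\star\le1$.

**Preparation.** Fix an even $C^\infty$ probability density $\beta$ supported in $[-1,1]$, and write $\beta_\delta(x)=\beta(x/\delta)/\delta$. Define
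$$b(u)=2\pi\sum_{k\in\mathbb Z}\beta_{1/m}(u-2\pi k),\qquad \mathrm{saw}(u)=\int_0^u(1-b(w))\,\mathrm dw .$$
The function $\mathrm{saw}$ is $2\pi$-periodic and bounded in absolute value by $\pi$. It has slope one wherever $|u|_{\mathbb T}\ge1/m$, and its $r$-th derivative is $O(m^r)$.

For $0\le j\le J$, define functions on $\mathbb T^J$ by the backward recursion
$$\xi^{(j)}_{j+1}=0,\qquad \xi^{(j)}_l=\xi^{(j)}_{l+1}+\omega_l^{-1}\,\mathrm{saw}\big(u_l-\omega_l\,\xi^{(j)}_{l+1}\big),\quad l=j,\dots,1.\tag{4}$$
Put $\xi^{(j)}=\xi^{(j)}_1$. This function depends only on $u_1,\dots,u_j$.

**Lemma 1 (The clock).**

*(a) We have $|\xi^{(j)}|\le4/\omega_1<T$. Every partial derivative of $\xi^{(j)}$ of order $r$ is bounded by $C_rm^r/\omega_1$.*

*(b) If $|u_j|_{\mathbb T}>5/m$, then $\xi^{(j')}(u)=\xi^{(j)}(u)$ for all $j'\ge j$.*

*(c) If $|u_j|_{\mathbb T}>5/m$ for some $j$, then $\omega\cdot\nabla\xi^{(J)}(u)=1$.*

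Next define
$$h=\mathbf 1_{[\sigma_0-3T/2,\;1+3T/2]}*\beta_{T/2},\qquad F_j(u,\sigma)=h\big(\sigma-\xi^{(j)}(u)\big)\in[0,1].$$
By Lemma 1(a),
$$F_j=1\ \text{ for }\sigma\in[\sigma_0,1],\qquad F_j=0\ \text{ for }\sigma\notin[\sigma_0-3T,\,1+3T].\tag{5}$$
The next lemma writes a multiple of $F_j$ as an average of plane waves.

**Lemma 2 (Random frequencies).** *There are a number $B\in[3,C_J\ell]$ and, for each $1\le j\le J$, a law $\nu_j$ for a triple*
$$(K,\Lambda,\Theta)\in(\mathbb Z^j\times\{0\}^{J-j})\times\mathbb R\times\mathbb T$$
*with the following properties.*

*(a) $\mathbb E\,e^{\mathrm i(\Theta+K\cdot u+\Lambda\sigma)}=F_j(u,\sigma)/B$ for all $u$ and $\sigma$.*

*(b) The pair $(K,\Lambda)$ has a symmetric law and equals zero with probability at least $2/3$.*

*(c) $\mathbb E\|K\|^r\le C_rm^r$ and $\mathbb E|\Lambda|^r\le C_rm^{2r}$ for every $r\ge1$.*

Fix a smooth function $\rho:\mathbb R\to[0,1]$ that is supported in $[1/8,4]$ and equals one on $[1/4,3]$.

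**Lemma 3 (Band-limited noise).** *There are a universal constant $a_0\in(0,1)$, an even probability density $\psi$, and probability densities $\psi_\vartheta$ for $\vartheta\in\mathbb T$, with the following properties.*

*(a) $\widehat\psi$ is nonnegative, vanishes outside $[-1/2,1/2]$, and is at least $a_0$ on $[0,1/4]$.*

*(b) $\widehat\psi_\vartheta(\sigma)=\widehat\psi(\sigma)+a_0e^{\mathrm i\vartheta}\rho(\sigma)$ for $\sigma\ge0$.*

*(c) Each $f\in\{\psi,\psi_\vartheta\}$ is smooth and satisfies $0<f(w)\le C(1+|w|)^{-8}$ and $|f'|+|f''|\le Cf$, with $C$ universal.*

The last lemma lets us pass between nearby models.

**Lemma 4 (Stability of conditional means).** *Let $(Z,Y)$ and $(Z',Y')$ have laws within TV distance $\tau$, and suppose $\mathbb E\|Z\|^4,\ \mathbb E\|Z'\|^4\le R^4$. Let $f(y)=\mathbb E[Z\mid Y=y]$, and let $f'$ be any Borel version of $\mathbb E[Z'\mid Y'=y]$. If $\Pi$ is the projection onto the centered ball of radius $R\tau^{-1/4}$, then*
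$$\big(\mathbb E\|f(Y)-\Pi f'(Y)\|^2\big)^{1/2}\le7R\tau^{1/4}.$$

The four lemmas are proved in Appendices A.1–A.4.

**Step 1: Constructing the source.** Choose a smooth $\chi_0:\mathbb R\to[0,1]$ with $|\chi_0'|\le Cm$ and $|\chi_0''|\le Cm^2$ such that

- $\chi_0(w)=1$ if $|w|\le m-1$ and $|w|_{\mathbb T}\ge10/m$;
- $\chi_0(w)=0$ if $|w|\ge m$ or $|w|_{\mathbb T}\le9/m$.

Set $\chi=(1-1/m)\chi_0^q$. We first define an *ideal source* $Z^\circ=(G,H)\in\mathbb R^J\times\mathbb R^n$.

*The first $J$ coordinates.* Draw $U_1,\dots,U_J$ independently from $\psi$. Starting at level $j=1$, proceed as follows.

1. Independently of everything drawn so far, set $\Delta_j=\omega_j$ with probability $1-1/m$, and $\Delta_j=-(m-1)\omega_j$ otherwise.
2. If $j=J$, stop. If $j<J$ and $\Delta_j=\omega_j$, stop with probability $\chi(U_j)$.
3. If the procedure has not stopped, go to level $j+1$.

Let $D$ be the level at which the procedure stops. Put $\Delta_j=0$ for $j>D$, and set $G=\Delta+U$.

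*The last $n$ coordinates.* Given the preceding variables, and independently for $i=1,\dots,n$, draw $(K_i,\Lambda_i,\Theta_i)\sim\nu_D$ and then $W_i\sim\psi_{\Theta_i}$. Set
$$H_i=W_i+\Lambda_i+K_i\cdot(\omega-G).\tag{6}$$

The *actual source* $Z$ is generated in the same way, with two changes. The stopping probability $\chi$ is replaced by $\widetilde\chi=\chi+m^{-q}$, and $K_i$ is replaced by zero whenever $\|K_i\|>m^2$. By Lemma 2(c) with $r=q$, the two procedures can be coupled so that
$$\mathbb P(Z\ne Z^\circ)\le Jm^{-q}+Cnm^{-q}\le\tau/2.\tag{7}$$

**Step 2: Verifying Assumption 1.**

*Moments.* The following estimates apply to both sources. Since $\widehat\psi$ vanishes at the nonzero integers, $U_j$ is uniform modulo $2\pi$. Given that level $j$ is reached, the probability of continuing is therefore at most
$$\frac2m+\mathbb P(|U_j|>m-1)+\mathbb P(|U_j|_{\mathbb T}<10/m)\le\frac Cm .$$
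Hence $\mathbb P(D=j)\le(C/m)^{j-1}$. For $r\in\{1,2,4\}$, this gives
$$\mathbb E(m\omega_D)^r\le C\sum_{j\le J}m^{1-j}m^{r(j+3)}\le Cm^{(r-1)J+3r+1}.$$
Only the first $D$ coordinates of $K_i$ can be nonzero. Consequently,
$$\|G\|\le Cm\omega_D+\|U\|,\qquad |H_i|\le|W_i|+|\Lambda_i|+\|K_i\|\,(Cm\omega_D+\|U\|).$$
Apply Lemmas 2(c) and 3(c) conditionally on $(U,D)$, and use Minkowski's inequality over $i$. We obtain
$$\mathbb E\|Z\|^r+\mathbb E\|Z^\circ\|^r\le Cn^rm^{(r-1)J+4r+1},\qquad r\in\{1,2,4\}.\tag{8}$$

*Smoothness.* Write a point of $\mathbb R^d$ as $(g,z)\in\mathbb R^J\times\mathbb R^n$. Sum over the possible values of $(D,\Delta)$ and integrate over the triples $(K_i,\Lambda_i,\Theta_i)$. This expresses the density $p$ of $Z$ as an integral, against a finite positive measure, of products of at most $2J+n$ factors. Each factor has one of the forms
$$\psi(g_j-\Delta_j),\qquad\widetilde\chi(g_j-\omega_j),\qquad1-\widetilde\chi(g_j-\omega_j),\qquad\psi_\vartheta\big(z_i-\lambda-k\cdot(\omega-g)\big),$$
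with $\|k\|\le m^2$. We claim that every such factor $f$ is positive and satisfies
$$\|\nabla f\|\le Cm^2f,\qquad\|\nabla^2f\|_{\mathrm{op}}\le Cm^4f.\tag{9}$$
For the first and last forms, this follows from Lemma 3(c). For the third, use $1-\widetilde\chi\ge1/(2m)$. For the second, considering the cases $\chi_0\ge1/m$ and $\chi_0<1/m$ gives
$$|\widetilde\chi^{(r)}|\le Cm^r\chi_0^{q-r}\le Cm^{2r}(\chi_0^q+m^{-q})\le Cm^{2r}\widetilde\chi,\qquad r=1,2.$$

The products are uniformly bounded, so by (9) we may differentiate under the integral. The product rule yields
$$\|\nabla p\|\le Cnm^2p,\qquad\|\nabla^2p\|_{\mathrm{op}}\le Cn^2m^4p.\tag{10}$$
Thus $p$ is positive and $C^2$, and its score is $L$-Lipschitz with $L=Cn^2m^4$. Together with (8), this gives
$$LV\le Cn^4m^{J+13}\le\kappa,\qquad L(\mathbb E\|Z\|)^2\le Cn^4m^{14}\le m^{15}.$$
In the setting of Theorem 1, $m^{15}\le\kappa^\gamma$. Finally, $V\ge\operatorname{Var}(\Delta_1)\ge1$. This proves all the claims about the source.

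**Step 3: Computing the noise predictor on the torus.** This step concerns the ideal source. The hidden parameters are $\theta\in[0,2\pi)^J$ and $\phi\in[0,2\pi)^n$.

Let $\bar X=(\theta,\bar X'')\in[0,2\pi)^d$, where the coordinates $\bar X_i''$ are independent with densities $(1+\cos(x-\phi_i))/(2\pi)$. Take $\bar X$ independent of the source, and write
$$\bar Y_\sigma=(\bar Y',\bar Y'')=\bar X+\sigma Z^\circ\pmod{2\pi},\qquad\bar{\mathsf z}_\sigma(y)=\mathbb E[Z^\circ\mid\bar Y_\sigma=y].$$
We regard $\bar{\mathsf z}_\sigma$ as a periodic function on $\mathbb R^d$. Bayes' formula, with $0/0=0$, gives a version that is jointly Borel in $(\sigma,y,\theta,\phi)$.

*The first $J$ coordinates.* We claim that, for $\sigma\ge1$,
$$\bar Y'\text{ is uniform on }\mathbb T^J,\qquad\mathbb E[G\mid\bar Y']=0.\tag{11}$$
Given the history of levels $1,\dots,l-1$, the variables $\Delta_l$ and $U_l$ are independent and centered, and $U_l\sim\psi$. So $G_l$ has conditional mean zero. If $k_l$ is a nonzero integer, then $\widehat\psi$ and its derivative vanish at $\sigma k_l$. Hence $e^{\mathrm i\sigma k_lG_l}$ and $G_le^{\mathrm i\sigma k_lG_l}$ also have conditional mean zero.

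Conditioning just before the last coordinate that appears in the expression, we find
$$\mathbb E\,e^{\mathrm i\sigma k\cdot G}=0\quad(k\in\mathbb Z^J\setminus\{0\}),\qquad\mathbb E\big[G_je^{\mathrm i\sigma k\cdot G}\big]=0\quad(k\in\mathbb Z^J,\ j\le J).$$
Uniqueness of Fourier coefficients proves (11).

*The amplitude.* Put $a=a_0/B$, so that $c_J/\ell\le a\le a_0/3$. Let
$$S(\sigma)=\mathbb E[e^{\mathrm i\sigma H_1}\mid G,D],\qquad \Omega=\Lambda_1+K_1\cdot(\omega-G).$$
By (6), Lemma 3(b) and Lemma 2(a,b), for $\sigma\ge0$ we have
$$S(\sigma)=\widehat\psi(\sigma)\,\mathbb E[\cos(\sigma\Omega)\mid G,D]+a\rho(\sigma)F_D\big(\sigma(\omega-G),\sigma\big).\tag{12}$$
This is real, so each $H_i$ is conditionally symmetric. By Lemma 2(b), the conditional expectation in (12) is at least $1/3$. Together with (5) and Lemma 3(a), this gives
$$S(\sigma)\ge\widehat\psi(\sigma)/3+a\rho(\sigma)\ge a,\qquad\sigma_0\le\sigma\le1.\tag{13}$$

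For $\sigma\ge1$, we may replace $F_D$ by $F_J$ in (12). Both vanish when $\sigma>1+3T$, so suppose that $1\le\sigma\le1+3T$ and $D=j<J$. The stopping rule implies $\Delta_j=\omega_j$ and $\chi(U_j)>0$. The $j$-th coordinate of $\sigma(\omega-G)$ is then $-\sigma U_j$, and
$$|\sigma U_j|_{\mathbb T}\ge|U_j|_{\mathbb T}-3T|U_j|\ge6/m.$$
Lemma 1(b) now justifies the replacement.

Define
$$A(y',\sigma)=a\,F_J(\sigma\omega+\theta-y',\sigma).$$
Since $\widehat\psi=0$ on $[1,\infty)$ and $\rho=1$ on $[1,1+3T]$, we have shown that
$$S(\sigma)=A(\theta+\sigma G,\sigma)=A(\bar Y',\sigma),\qquad\sigma\ge1.\tag{14}$$
Differentiating gives $S'(\sigma)=\partial_\sigma A(\bar Y',\sigma)+G\cdot\nabla_{y'}A(\bar Y',\sigma)$. By (11),
$$\mathbb E[S'(\sigma)\mid\bar Y']=\partial_\sigma A(\bar Y',\sigma),\qquad\sigma\ge1.\tag{15}$$

*The predictor.* Given $(G,D)$, the pairs $(H_i,\bar Y_i'')$ are independent. Given also $H_i$, the density of $\bar Y_i''$ relative to the uniform law is $1+\cos(y-\phi_i-\sigma H_i)$. Conditional symmetry of $H_i$ gives
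$$\begin{aligned}\mathbb E\big[1+\cos(y-\phi_i-\sigma H_i)\mid G,D\big]&=1+S(\sigma)\cos(y-\phi_i),\\ \mathbb E\big[H_i\big(1+\cos(y-\phi_i-\sigma H_i)\big)\mid G,D\big]&=-S'(\sigma)\sin(y-\phi_i).\end{aligned}\tag{16}$$
The ratio of the second line to the first, at $y=\bar Y''_i$, is $\mathbb E[H_i\mid G,D,\bar Y'']$.

Let $\sigma\ge1$. By (14) and (16), the conditional law of $\bar Y''$ given $(G,D)$ depends only on $\bar Y'$. So $(G,D)$ and $\bar Y''$ are independent given $\bar Y'$. Averaging with (11) and (15), we obtain
$$\bar{\mathsf z}_\sigma(y',y'')=\left(0,\ \left(-\frac{\partial_\sigma A(y',\sigma)\,\sin(y_i''-\phi_i)}{1+A(y',\sigma)\cos(y_i''-\phi_i)}\right)_{i\le n}\right),\qquad\sigma\ge1.\tag{17}$$
We use this version of the predictor when $\sigma\ge1$.

With $u=\sigma\omega+\theta-y'$, the chain rule gives
$$\partial_\sigma A(y',\sigma)=a\,h'\big(\sigma-\xi^{(J)}(u)\big)\big(1-\omega\cdot\nabla\xi^{(J)}(u)\big).$$
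By Lemma 1(c), this vanishes unless $|u_j|_{\mathbb T}\le5/m$ for every $j$. If $(\theta,\phi)$ is uniformly random, then $u$ is uniform on $\mathbb T^J$. Hence, for every fixed $y$ and $\sigma\ge1$,
$$\mathbb P_{\theta,\phi}\big(\bar{\mathsf z}_\sigma(y)\ne0\big)\le(2/m)^J.\tag{18}$$

**Step 4: Constructing the targets and oracles on $\mathbb R^d$.** Set $R=m^{J+5}$ and $M=\lceil R^2m^{2q}\rceil$. Let $I$ be uniform on $\{0,\dots,M-1\}^d$, independently of everything else. The target indexed by $(\theta,\phi)$ is the law of
$$X_\star=\bar X+2\pi I.$$
Since $M\le2\kappa^{8\alpha+10}$, we have $\|X_\star\|\le2\pi M\sqrt d\le\kappa^{20\alpha}$. This is Assumption 2. From now on, $Y_\sigma=X_\star+\sigma Z$ and $\mathsf z_\sigma$ refer to this target and the actual source.

*A test statistic.* Define the periodic function
$$\Gamma_\phi(y)=\sum_{i\le n}\cos(y_i''-\phi_i).$$
Let $\sigma\in[\sigma_0,1]$. By (13) and (16), the summands of $\Gamma_\phi(\bar Y_\sigma)$ are independent given $(G,D)$, with mean $S(\sigma)/2\ge a/2$.

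In the setting of Theorem 1, $na^2\ge c\log^2\kappa$, so $e^{-na^2/32}\le\tau/2$. Hoeffding's inequality and (7) then give
$$\mathbb P\big(\Gamma_\phi(Y_\sigma)<na/4\big)\le\tau,\qquad0\le\sigma\le1.\tag{19}$$
For a fixed $y$ and a uniformly random $\phi$, the summands are independent and centered, so
$$\mathbb P_\phi\big(\Gamma_\phi(y)\ge na/4\big)\le\tau.\tag{20}$$
In the setting of Theorem 2, where $n=1$, (7) gives instead
$$\mathbb E\,\Gamma_\phi(Y_1)\ge a/2-\tau.\tag{21}$$

*The oracle.* Let $\Pi$ be the projection in Lemma 4, and put
$$\mathsf z^\flat_\sigma(y)=\mathbb E[Z\mid2\pi I+\sigma Z=y].$$
This function does not depend on $(\theta,\phi)$. Define
$$\widetilde{\mathsf z}_\sigma(y)=\begin{cases}\Pi\,\mathsf z^\flat_\sigma(y),&\sigma>\sqrt M,\\ \Pi\,\bar{\mathsf z}_\sigma(y),&1\le\sigma\le\sqrt M,\\ \Pi\,\bar{\mathsf z}_\sigma(y)\,\mathbf 1\{\Gamma_\phi(y)\ge na/4\},&0<\sigma<1.\end{cases}\tag{22}$$
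For Theorem 2 the last case is never queried, and we use the exact predictor $\mathsf z_\sigma$ there instead. The oracle $\widetilde v$ is obtained from $\widetilde{\mathsf z}$ through (2).

*Accuracy for $\sigma\le\sqrt M$.* By (8), the fourth moments of $Z$ and $Z^\circ$ are at most $(R/2)^4$. Write
$$\bar X+\sigma Z^\circ=\bar Y_\sigma+2\pi I',\qquad\bar Y_\sigma\in[0,2\pi)^d,\quad I'\in\mathbb Z^d.$$
Then $\|I'\|_1\le d+\sigma\sqrt d\,\|Z^\circ\|$. Given $(\bar X,Z^\circ)$, the laws of $I+I'$ and $I$ differ by at most $\|I'\|_1/M$ in TV. The expectation of this bound is at most $2dR/\sqrt M\le\tau/2$.

Together with (7), this shows that
$$(Z,\,Y_\sigma)\quad\text{and}\quad(Z^\circ,\,\bar Y_\sigma+2\pi I)$$
have laws within TV distance $\tau$. The conditional mean for the second pair is $\bar{\mathsf z}_\sigma$. By Lemma 4, $\Pi\bar{\mathsf z}_\sigma$ has $L^2$ error at most $7R\tau^{1/4}$. By (19), the indicator in (22) adds at most $R\tau^{-1/4}\sqrt\tau=R\tau^{1/4}$.

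*Accuracy for $\sigma>\sqrt M$.* Put $Z^+=Z+\bar X/\sigma$, so that $Y_\sigma=2\pi I+\sigma Z^+$. By (10), the laws of $Z^+$ and $Z$ differ in TV by at most
$$\frac{2\pi\sqrt d}{\sigma}\int\|\nabla p\|\le\frac{Cnm^2\sqrt d}{\sqrt M}\le\tau.$$
The same bound holds for the pairs $(Z^+,Y_\sigma)$ and $(Z,2\pi I+\sigma Z)$. Moreover $\|Z^+-Z\|\le\tau$, so $\mathbb E\|Z^+\|^4\le R^4$. Lemma 4 shows that $\Pi\mathsf z^\flat_\sigma$ approximates $\mathsf z_\sigma$ with $L^2$ error at most $7R\tau^{1/4}+\tau$.

In all cases, the choice of $q$ gives
$$\big(\mathbb E\|\widetilde{\mathsf z}_\sigma(Y_\sigma)-\mathsf z_\sigma(Y_\sigma)\|^2\big)^{1/2}\le8R\tau^{1/4}\le8R\kappa^{-\alpha-1}\le\kappa^{-\alpha}.$$
Thus every $(\theta,\phi)$ gives an admissible pair.

**Step 5: Completing the proofs.** Draw $(\theta,\phi)$ uniformly. Define the *null oracle* to answer $\Pi\mathsf z^\flat_\sigma(y)$ when $\sigma>\sqrt M$, and zero otherwise.

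At any fixed permitted query, the oracle (22) differs from the null oracle with probability at most $(2/m)^J$. For $\sigma\ge1$ this follows from (18). For $\sigma<1$ it follows from (20), since $\tau\le(2/m)^J$.

Run the sampler on both oracles with the same internal randomness. The queries and output of the null run are independent of $(\theta,\phi)$. The two runs coincide unless the oracles differ at one of the queries of the null run. By a union bound and (3),
$$\mathbb P(\text{the two outputs differ})\le Q(2/m)^J\le2^J/m.\tag{23}$$

*Proof of Theorem 1.* Consider the set $\mathcal E_\phi=\{x:\Gamma_\phi(x/t_\star)\ge na/4\}$. Since $(1-t_\star)/t_\star\in[0,1]$, (19) gives $P_{t_\star}(\mathcal E_\phi)\ge1-\tau$. By (20) and (23),
$$\mathbb E_{\theta,\phi}\,P_{\mathsf{out}}(\mathcal E_\phi)\le\tau+2^J/m.$$
Therefore
$$\mathbb E_{\theta,\phi}\,\mathsf{TV}(P_{\mathsf{out}},P_{t_\star})\ge1-2\tau-2^J/m\ge0.99,$$
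and some $(\theta,\phi)$ gives an error of at least $0.99$. ∎

*Proof of Theorem 2.* Recall that $t_\star=1/2$, and use the test function $x\mapsto\Gamma_\phi(2x)\in[-1,1]$. Its mean under $P_{1/2}$ is at least $a/2-\tau$, by (21). Its mean at the output of the null run is zero, because that output is independent of $\phi$. By (23),
$$2\,\mathbb E_{\theta,\phi}\,\mathsf{TV}(P_{\mathsf{out}},P_{1/2})\ge a/2-\tau-2^{J+1}/m\ge a/4.$$
Here $\ell=1$, so $a\ge c_J$. The theorem follows with $\varepsilon_d=c_J/8$. ∎

## 7 Discussion

Among sources with a Lipschitz score and finite variance, no sampler that tolerates inverse-polynomial velocity errors can lower the exponent of $LV$ achieved by Euler's method. A faster sampler must use more about the source than its condition number.

Our results do not determine whether the additional factor $d$ in (1) is needed, or whether other samplers can reduce $1/\varepsilon$ to a power of $\log(1/\varepsilon)$. They also leave open the exact exponent in a fixed small dimension. The hard source is specially designed, so familiar families such as Student's $t$ may still admit acceleration. Finally, like the Gaussian query bounds cited above, ours do not cover algorithms that rely on receiving the population velocity to infinite precision.

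## Appendix A: Proofs of auxiliary results

### A.1 Proof of Lemma 1

We omit the superscript in (4) when it is fixed.

(a) Since $|\mathrm{saw}|\le\pi$, for $m\ge5$ we have
$$|\xi_l|\le\pi\sum_{l'\ge l}\omega_{l'}^{-1}\le4/\omega_l,\qquad\text{and hence}\qquad|\omega_l\xi_{l+1}|\le4/m.\tag{24}$$
We show by backward induction that derivatives of $\xi_l$ of order $r\ge1$ are $O(m^r/\omega_l)$. Suppose this holds for $l+1$. Then derivatives of order $r\ge1$ of $u_l-\omega_l\xi_{l+1}$ are $O(m^{r-1})$.

By the chain rule, a derivative of order $r$ of $\mathrm{saw}(u_l-\omega_l\xi_{l+1})$ is a finite sum. Each term is $\mathrm{saw}^{(k)}$ times $k$ derivatives of the inner function, whose orders add up to $r$. Such a term is $O(m^km^{r-k})=O(m^r)$. Substituting in (4) completes the induction.

(b) By (24), the segment from $u_j$ to $u_j-\omega_j\xi^{(j')}_{j+1}$ stays at distance more than $1/m$ from $2\pi\mathbb Z$. The function $\mathrm{saw}$ has slope one on this segment. Hence
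$$\xi^{(j')}_j=\xi^{(j')}_{j+1}+\omega_j^{-1}\big(\mathrm{saw}(u_j)-\omega_j\xi^{(j')}_{j+1}\big)=\omega_j^{-1}\mathrm{saw}(u_j)=\xi^{(j)}_j.$$
The remaining steps of the two recursions are identical.

(c) Apply $\omega\cdot\nabla$ to (4) and use $\mathrm{saw}'=1-b$. This gives
$$1-\omega\cdot\nabla\xi_l=b(u_l-\omega_l\xi_{l+1})\,(1-\omega\cdot\nabla\xi_{l+1}).$$
Therefore
$$1-\omega\cdot\nabla\xi^{(J)}=\prod_{l\le J}b\big(u_l-\omega_l\xi^{(J)}_{l+1}\big).$$
By (24), the $j$-th factor vanishes when $|u_j|_{\mathbb T}>5/m$. ∎

### A.2 Proof of Lemma 2

Write $F_j=h+E_1+\dots+E_j$, where $E_l=F_l-F_{l-1}$ and $F_0=h$. We bound the Fourier transform of each term.

The interval defining $h$ has length $\delta=1-\sigma_0+3T$. For every $r$,
$$|\widehat h(\lambda)|\le C_r\min\{\delta,|\lambda|^{-1}\}\,(1+T|\lambda|)^{-r}.$$
It follows that $\int|\widehat h|\le C\log(2+\delta/T)\le C\ell$, and that $\int(T|\lambda|)^r|\widehat h(\lambda)|\,\mathrm d\lambda\le C_r$ for $r\ge1$.

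Regard $E_l$ as a function on $\mathbb T^l\times\mathbb R$. By Lemma 1(b), it vanishes unless $|u_{l'}|_{\mathbb T}\le5/m$ for all $l'<l$. By (5), it vanishes unless $\sigma$ lies in one of two intervals of length $3T$. So its support has measure at most $Cm^{1-l}T$.

Now use the rescaled variables $(mu,\sigma/T)$. In these variables, all derivatives of $h$ are $O(1)$. By Lemma 1(a), the function $\xi^{(l)}/T$ and all its derivatives are $O(1/(T\omega_1))=O(1/m)$. The identity
$$F_l(u,\sigma)-h(\sigma)=-\frac{\xi^{(l)}(u)}{T}\int_0^1Th'\big(\sigma-s\,\xi^{(l)}(u)\big)\,\mathrm ds$$
shows that $E_l$ and all its rescaled derivatives are $O(1/m)$. Integration by parts therefore gives, for every $r$,
$$|\widehat E_l(k,\lambda)|\le C_r\,m^{-l}T\,\big(1+\|k\|/m+T|\lambda|\big)^{-r},\qquad(k,\lambda)\in\mathbb Z^l\times\mathbb R.$$
Summing over $k$ and integrating over $\lambda$ cancels the factor $m^{-l}T$.

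By Fourier inversion, there is a complex measure $\mu_j$ on $\mathbb Z^j\times\mathbb R$ such that
$$F_j(u,\sigma)=\int e^{\mathrm i(k\cdot u+\lambda\sigma)}\,\mathrm d\mu_j,\qquad1\le\|\mu_j\|\le C_J\ell,$$
$$\int\big(\|k\|/m+T|\lambda|\big)^r\,\mathrm d|\mu_j|\le C_r\quad(r\ge1).$$
Here $\|\mu_j\|$ is the total mass of $|\mu_j|$, and its lower bound follows from $\sup F_j=1$. Since $F_j$ is real, $|\mu_j|$ is symmetric.

Set $B=3\max_j\|\mu_j\|$. With probability $\|\mu_j\|/B$, draw $(K,\Lambda)$ from $|\mu_j|/\|\mu_j\|$, and let $e^{\mathrm i\Theta}$ be the value of $\mathrm d\mu_j/\mathrm d|\mu_j|$ at that point. Otherwise, set $(K,\Lambda)=0$ and draw $\Theta$ uniformly. This law has properties (a)–(c). ∎

### A.3 Proof of Lemma 3

Let $f_0$ be the probability density proportional to $(\sin(w/16)/w)^8$. Its Fourier transform is a positive multiple of the eightfold convolution of $\mathbf 1_{[-1/16,1/16]}$. It is thus positive on $(-1/2,1/2)$ and zero elsewhere. Set $\psi=f_0*f_0$.

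The function $f_0$ and its first two derivatives are $O((1+|w|)^{-8})$, and this bound is preserved by convolution with $f_0$. In the other direction,
$$\psi(w)\ge\Big(\min_{|x|\le1}f_0(x)\Big)\int_{w-1}^{w+1}f_0\ge c(1+|w|)^{-8}.$$
Hence $\psi$ satisfies (c), and it satisfies (a) for all small $a_0$.

Let $\check\rho$ be the Schwartz function whose Fourier transform is $\rho$, and set
$$\psi_\vartheta=\psi+2a_0\operatorname{Re}(e^{\mathrm i\vartheta}\check\rho).$$
For small $a_0$, we have $\psi/2\le\psi_\vartheta\le2\psi$ and $|\psi_\vartheta'|+|\psi_\vartheta''|\le C\psi$. This gives (c). Finally,
$$\widehat\psi_\vartheta(\sigma)=\widehat\psi(\sigma)+a_0e^{\mathrm i\vartheta}\rho(\sigma)+a_0e^{-\mathrm i\vartheta}\rho(-\sigma),$$
which gives (b) and shows that $\psi_\vartheta$ has mass one. ∎

### A.4 Proof of Lemma 4

Put $r=R\tau^{-1/4}$ and $\delta=R\tau^{1/4}$, so that $R^4/r^2=r^2\tau=\delta^2$. Let
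$$g(y)=\mathbb E[\Pi Z\mid Y=y],\qquad g'(y)=\mathbb E[\Pi Z'\mid Y'=y],$$
with both versions chosen to have norm at most $r$ everywhere. By Jensen's inequality,
$$\mathbb E\|f(Y)-g(Y)\|^2\le\mathbb E\|Z-\Pi Z\|^2\le R^4/r^2=\delta^2.$$
Likewise, $\mathbb E\|f'(Y')-g'(Y')\|^2\le\delta^2$.

Switching between the two joint laws changes the expectation of a $[0,4r^2]$-valued function by at most $4\delta^2$. Since conditional means minimize squared error,
$$\begin{aligned}\mathbb E\|g(Y)-g'(Y)\|^2&=\mathbb E\|\Pi Z-g'(Y)\|^2-\mathbb E\|\Pi Z-g(Y)\|^2\\&\le\mathbb E\|\Pi Z'-g'(Y')\|^2-\mathbb E\|\Pi Z'-g(Y')\|^2+8\delta^2\le8\delta^2.\end{aligned}$$
Because $\Pi$ is $1$-Lipschitz and $\Pi g'=g'$, we also have
$$\mathbb E\|g'(Y)-\Pi f'(Y)\|^2\le\mathbb E\|g'(Y')-f'(Y')\|^2+4\delta^2\le5\delta^2.$$
The triangle inequality gives the bound $(1+\sqrt8+\sqrt5)\delta\le7\delta$. ∎

### A.5 Proof of Proposition 1

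Set $c_R=40\alpha$ and $c_0=c_R+4$. Use the grid
$$t_k=\big(1+(N+1)^{c_0(1/2-k/N)}\big)^{-1},\qquad0\le k\le N,$$
and put $t_\star=t_N\in[1-N^{-2},1)$. For large $N$, we have $t_k-t_{k-1}\le\frac12t_{k-1}(1-t_k)$. Assumptions 1 and 2 give $\mathbb E\|X_\star\|^2\le(N+1)^{c_R}V$.

Let $\Phi_k(x)=x+(t_k-t_{k-1})v_{t_{k-1}}(x)$ be the exact Euler map. Under these conditions, Zhou et al. (2026, Lemma 3 and Step 5 of Section 6) prove
$$\mathsf{TV}\big(\mathrm{Law}((1-t_0)Z),P_{t_0}\big)+\sum_{k=1}^N\mathsf{TV}\big((\Phi_k)_\#P_{t_{k-1}},P_{t_k}\big)\le C_\alpha\frac{LV(d+\log N)\log^2N}{N}.\tag{25}$$
Their Lemma 2 gives $d\le LV$ and $\mathbb E[\nabla\log p(Z)\nabla\log p(Z)^\top]\preceq LI_d$. The latter implies that translating $Z$ by a vector $x$ changes its law by at most $\sqrt L\,\|x\|/2$ in TV.

Our sampler starts from $x_0\sim\mathrm{Law}((1-t_0)Z)$ and iterates
$$x_k=x_{k-1}+(t_k-t_{k-1})\,\widetilde v_{t_{k-1}}(x_{k-1})+N^{-2}(1-t_k)\,\zeta_k,$$
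where the $\zeta_k$ are independent standard Gaussian vectors. It returns $x_N$.

Consider one step started from $P_{t_{k-1}}$. Replacing $\widetilde v$ by $v$ shifts the mean of a Gaussian. By Assumption 3 and $\kappa^{-\alpha}\le N^{-4}$, this changes the output law in TV by at most
$$\frac{N^2(t_k-t_{k-1})}{2(1-t_k)}\cdot\frac{\kappa^{-\alpha}}{t_{k-1}}\le N^{-2}.$$
Adding the Gaussian term to a sample of $P_{t_k}$ amounts to translating $Z$ by $N^{-2}\zeta_k$. This changes its law by at most $\sqrt{Ld}\,N^{-2}\le\kappa N^{-2}$.

The error of this step is therefore at most the $k$-th summand in (25) plus $2\kappa N^{-2}$. Markov kernels contract TV, so the one-step errors add. The final error is at most the right side of (25) plus $2\kappa/N$, which proves the proposition. ∎

## References

M. S. Albergo and E. Vanden-Eijnden (2023). Building normalizing flows with stochastic interpolants. *ICLR*.

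J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

Y. Guan, K. Balasubramanian and S. Ma (2026). Total variation rates for Riemannian flow matching. arXiv:2602.05174.

Y. Jiao, N. Li, C. Cai and G. Li (2026). Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927.

G. Li, Y. Wei, Y. Chi and Y. Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le (2023). Flow matching for generative modeling. *ICLR*.

X. Liu, C. Gong and Q. Liu (2023). Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*.

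S. Modena and G. Sattig (2020). Convex integration solutions to the transport equation with full dimensional concentration. *Annales de l'Institut Henri Poincaré C*, 37.

L. Schuchman (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12.

S. Wang and X. Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

Z. Xun and E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

Y. Zhou, L. Zheng, Y. Chen and G. Li (2026). Flow matching from non-Gaussian sources: A theory of efficient sampling. arXiv:2611.26407.
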